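# A Short Proof of the Convergence of Layer-Wise Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li, Gao and Wang stated that their layer-wise natural gradient descent (LNGD) method, with step size $\alpha$, reduces the loss of a wide two-layer ReLU network at the rate $(1-\alpha)^k$. We give a self-contained proof consisting of two lemmas and an induction. It follows the pre-activations rather than the parameters, and uses only Markov's inequality and elementary linear algebra. It also removes the eighth power of a condition number from the required width. The original step-size bound contains a number $c$ that is only asserted to exist. We prove the statement in that form and show that $c$ must depend on the data. More precisely, we find an explicit threshold $\alpha_*$ such that the guarantee holds for every $\alpha<\alpha_*$ and fails for every $\alpha>\alpha_*$.

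## 1 Introduction

Curvature information can greatly shorten the training of neural networks. Natural gradient descent (NGD) [1] takes this information from the Fisher matrix, which in large models has to be approximated. Martens and Grosse [2] introduced the Kronecker-factored approximation KFAC, and Gao et al. [3] developed a variant that preserves traces. Liu, Li, Gao and Wang [4] combined trace-preserving factors with layer-wise sampling and layer-wise learning rates to obtain LNGD.

The convergence theory of these methods grew out of that of gradient descent. Du et al. [5] proved linear convergence on wide ReLU networks by showing that few activations change during training. Oymak and Soltanolkotabi [6, 7] controlled the trajectory with a potential that adds the residual to the distance from initialization. Zhang, Martens and Grosse [8] treated NGD and KFAC, and found that KFAC acts on the residual, to first order, through the diagonal of $X(X^\top X)^{-1}X^\top$, where $X$ is the data matrix. Karakida and Osawa [9] extended this picture to smooth deep networks of infinite width.

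The closest earlier argument to ours is the KFAC analysis of [8]. Its adaptation in [4] is the only earlier argument for LNGD that we know. That adaptation uses two auxiliary conditions and seven lemmas, and relies on the matrix Chernoff bound, a Jacobian stability lemma, Khatri–Rao identities and Schur's bounds for Hadamard products. This paper gives a more direct route, with the following contributions.

- We prove the convergence theorem of [4] without those tools and without quoting a lemma from earlier work.
- We reduce the width from order $n^4\kappa^8/(\nu^2\varepsilon^3\lambda^4)$ to order $n^4/(\nu^2\varepsilon^3\lambda^4)$, keeping the same rate and success probability.
- We determine the admissible step sizes up to one endpoint. In particular, the theorem of [4] is false if its $c$ is read as an absolute constant.

Section 2 describes the model and the iteration. Section 3 states the results, and Section 4 concludes. Appendix A compares the argument with earlier ones, and Appendices B and C contain the proofs.

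## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $Q_i$ for the $i$th row of a matrix $Q$. The network is

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\varphi(\theta_r^\top x),\qquad \varphi(s)=\max\{s,0\}.$$

It is initialized with independent $\theta_r\sim\mathcal N(0,\nu^2I)$ and $a_r\sim\mathrm{unif}\{-1,1\}$, where $0<\nu\le1$. Only $W=[\theta_1,\dots,\theta_m]\in\mathbb R^{d\times m}$ is trained, using the squared loss on data $(x_i,y_i)_{i=1}^n$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. The hypotheses on the data are those of [4].

**Assumption 1.** *The $x_i$ are pairwise non-parallel unit vectors, $\operatorname{rank}X=d$, and $|y_i|\le B$ for a constant $B\ge1$.*

For given weights $W$, define

$$S=XW,\qquad G_{ir}=\frac{a_r}{\sqrt m}\,\mathbb I\{S_{ir}\ge0\},\qquad K=GG^\top,$$

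$$Z=\sum_{i=1}^n K_{ii}\,x_ix_i^\top,\qquad \eta=\operatorname{tr}K=\operatorname{tr}Z.$$

The outputs are $v_i=f(x_i)=\langle S_i,G_i\rangle$, and the residual is $u=y-v$. A superscript $k$ marks the $k$th iterate, and a superscript $+$ marks the next one. We put $K^\infty=\mathbb E K^0$ and $\lambda=\lambda_{\min}(K^\infty)$. Appendix B shows that $\lambda>0$. The condition number of $Z$ is denoted by $\kappa$.

The convergence analysis of [4, Appendix D] concerns the full-batch iteration

$$\theta^+=\theta+\alpha\big[\eta Z^{-1}\otimes(G^\top G)^\dagger\big]J^\top u. \tag{1}$$

Here $\theta$ lists the entries of $W$ row by row, the Jacobian $J$ has rows $X_i\otimes G_i$, and $(G^\top G)^\dagger=G^\top K^{-2}G$. Throughout, LNGD means (1). As in that analysis, the damping, momentum, diagonal truncation and adaptive rate of the practical optimizer are absent.

We resolve three points of notation in [4] as follows. The signs $a_r$ are included in $G$, as the formula for $J$ requires. The symbols $\lambda_{\mathbf G}$ and $\lambda_{\mathbf K}$ there are both read as $\lambda$. The initial variance is written there both as $\nu^2$ and as $\nu$; the second reading follows from our results on replacing $\nu$ by $\sqrt\nu\ge\nu$.

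## 3 LNGD: A View from the Pre-Activations

We first rewrite the iteration, then state the convergence theorem, and finally show that its range of step sizes is sharp.

### 3.1 Matrix Form of the Update

As a $d\times m$ matrix, $J^\top u$ equals $X^\top\operatorname{diag}(u)G$. Since $G(G^\top G)^\dagger=K^{-1}G$, Eq. (1) reads $W^+=W+\alpha\eta Z^{-1}X^\top\operatorname{diag}(u)K^{-1}G$. Multiplying by $X$ gives

$$\Delta:=S^+-S=\alpha A\operatorname{diag}(u)K^{-1}G,\qquad A:=\eta XZ^{-1}X^\top. \tag{2}$$

In a wide network the $K_{ii}$ are nearly equal, so $A$ is close to $n\Pi$, where $\Pi=X(X^\top X)^{-1}X^\top$. This suggests the definitions

$$\ell_i=n\Pi_{ii},\qquad \ell=\max_i\ell_i,\qquad \alpha_*=\frac{2\ell-1}{\ell^2}.$$

Because $\Pi$ is an orthogonal projection of rank $d$, we have $d\le\ell\le n$ and $0<\alpha_*\le1$.

### 3.2 Convergence Analysis

**Theorem 1** (Convergence rate). *Let Assumption 1 hold, and let $0<c<\frac12$ and $0<\varepsilon<1$. Suppose that*

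$$m\ge 72B^2\Big(\frac{16}{c}\Big)^8\frac{n^4}{\nu^2\varepsilon^3\lambda^4} \tag{3}$$

*and $0<\alpha\le\frac{1-2c}{(1+c)^2}\,\alpha_*$. Then, with probability at least $1-\varepsilon$, all iterates are well defined and*

$$\|y-v^k\|^2\le(1-\alpha)^k\|y-v^0\|^2\qquad\text{for all }k\ge0. \tag{4}$$

*Proof.* See Appendix B. □

Every $\alpha\in(0,\alpha_*)$ is covered by taking $c$ small enough. In [4], the step size is bounded by $(1-2c)/(1+c)^2$, and $c$ is introduced in Condition 2 only as some number in $[0,\frac12)$. That condition becomes weaker as $c$ increases. The theorem of [4] in this form is an immediate consequence.

**Corollary 1** (Theorem 2 of [4]). *Under Assumption 1, there is a number $c_0\in[\frac14,\frac12)$, depending only on $X$, such that (4) holds with probability at least $1-\varepsilon$ whenever*

$$m=\Omega\Big(\frac{n^4\kappa^8}{\nu^2\varepsilon^3\lambda^4}\Big),\qquad 0<\alpha\le\frac{1-2c_0}{(1+c_0)^2}.$$

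*The implied constant depends only on $B$.*

*Proof.* The function $(1-2c)/(1+c)^2$ decreases continuously from $\frac8{25}$ to $0$ on $[\frac14,\frac12]$. Let $c_0$ be the point where it equals $\frac8{25}\alpha_*$. Apply Theorem 1 with $c=\frac14$, noting that $\kappa\ge1$. □

### 3.3 Sharpness of the Step Size

**Theorem 2.** *Fix any data satisfying Assumption 1, any $\nu\in(0,1]$ and any $\alpha>\alpha_*$. Then*

$$\liminf_{m\to\infty}\ \mathbb P\big[\|y-v^1\|^2>(1-\alpha)\|y-v^0\|^2\big]>0.$$

*If the inputs form an orthonormal basis of $\mathbb R^d$, then $\|y-v^1\|^2/\|y-v^0\|^2\to(1-\alpha d)^2$ in probability.*

*Proof.* See Appendix C. □

Thus, for $\alpha>\alpha_*$ and small $\varepsilon$, no lower bound on the width can ensure (4). Since $\alpha_*<2/d$, no absolute constant can replace $c_0$ in Corollary 1. For example, the value $\frac14$ would allow $\alpha=0.32$. On an orthonormal basis of $\mathbb R^8$, the first step would then multiply the loss by a factor tending to $(1-2.56)^2>2$. The difficulty arises in the last lines of the proof of Theorem 3 in [4], where a data-dependent factor is dropped from the bound on $\alpha$.

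## 4 Conclusion

Written in terms of pre-activations, an LNGD step multiplies each residual by a scalar, up to an error caused by changed activations. Bounding this error directly gives a short proof of linear convergence. The proof needs no condition number in the width, and it covers every step size for which the guarantee is true, except possibly the single value $\alpha=\alpha_*$.

## A Comparisons with Related Works

Table 1 shows what replaces each part of the earlier argument.

*Table 1: Ingredients of the two arguments.*

| Task | [4], following [8] | This paper |
|---|---|---|
| Initial Gram matrix | Matrix Chernoff bound | Markov's inequality |
| Changed activations | Jacobian stability lemma | Direct count, Eq. (6) |
| Linear term | Kronecker and Khatri–Rao identities | $K^{-1}GG^\top=I$ |
| Nonlinear term | Integral of Jacobians and Schur's bounds | Cauchy–Schwarz in each row |
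| Staying near initialization | Separate lemma, with radius proportional to $\kappa$ | Invariant of the induction |

Several ideas below are borrowed. The hyperplane argument for $\lambda>0$ and the use of Gaussian anti-concentration come from [5]. Counting sign changes over a ball follows [7, 8]. The diagonal form of the linear term is due to [8], and the potential in Eq. (9) is that of [6], applied to $S$ in place of $W$.

The simplification comes from Lemma 2. It bounds the movement of $S$ and the nonlinear error by the same weighted norm $q$ of the residual, which also governs the decrease of the loss. The extreme eigenvalues of $Z$ therefore never have to be compared.

## B Proof of Theorem 1

We first check that $0<\lambda\le\frac12$. The upper bound holds because $K^\infty_{ii}=\frac12$. If $z^\top K^\infty z=0$, then $h(w)=\sum_i z_i\mathbb I\{w^\top x_i\ge0\}$ vanishes almost everywhere. It is locally constant off the hyperplanes $x_i^\perp$, so it vanishes everywhere off them. These hyperplanes are distinct, so we can cross $x_j^\perp$ at a point lying on no other. There $h$ jumps by $z_j$, and hence $z=0$.

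Set

$$\delta=\frac c{16},\qquad M=\frac4c\sqrt{\frac n\lambda},\qquad \mathcal B=\big\{W:\ \|S-S^0\|_F\le M\|u^0\|\big\}.$$

**Lemma 1.** *If (3) holds, then with probability at least $1-\varepsilon$, every $W\in\mathcal B$ satisfies*

$$\|G-G^0\|_F\le\delta\sqrt\lambda,\qquad K\succeq\frac\lambda2I,\qquad \frac{n\Pi}{1+c}\preceq A\preceq(1+c)\,n\Pi. \tag{5}$$

*Proof.* Let $t=\delta^2\lambda\nu\varepsilon/(6n)$, and let $N$ count the entries of $S^0$ in $[-t,t]$. Each $v_i^0$ has mean zero and variance $\nu^2/2$. Each $K^0_{ij}$ is an average of $m$ independent indicators. Each $S^0_{ir}$ has density at most $1/(2\nu)$. Therefore

$$\mathbb E\|u^0\|^2\le2nB^2,\qquad \mathbb E\|K^0-K^\infty\|_F^2\le\frac{n^2}{4m},\qquad \mathbb EN\le\frac{nmt}\nu.$$

By Markov's inequality and (3), with probability at least $1-\varepsilon$ we have all three of

$$\|u^0\|^2\le\frac{6nB^2}\varepsilon,\qquad \|K^0-K^\infty\|_F\le\frac n{\sqrt{\varepsilon m}}\le\delta\lambda,\qquad \frac Nm\le\frac{\delta^2\lambda}2.$$

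In particular, $M^2\|u^0\|^2\le n^2B^2/(\delta^2\lambda\varepsilon)$.

Let $W\in\mathcal B$. An entry of $S$ whose activation has changed either started in $[-t,t]$ or has moved by more than $t$. Hence, by (3),

$$\|G-G^0\|_F^2\le\frac Nm+\frac{\|S-S^0\|_F^2}{mt^2}\le\frac{\delta^2\lambda}2+\frac{36B^2n^4}{m\,\delta^6\nu^2\varepsilon^3\lambda^3}\le\delta^2\lambda. \tag{6}$$

Now take $z$ with $z^\top K^\infty z=1$, so that $\lambda\|z\|^2\le1$. Then $\|(G^0)^\top z\|^2=z^\top K^0z$ is within $\delta$ of $1$, and so is its square root. By (6), $\|G^\top z\|$ is within $2\delta$ of $1$. Thus

$$(1-2\delta)^2K^\infty\preceq K\preceq(1+2\delta)^2K^\infty.$$

Since $(1-2\delta)^2\ge\frac12$, the second claim follows. Since $K^\infty$ has constant diagonal, the ratio of any two diagonal entries of $K$ is at most

$$\frac{(1+2\delta)^2}{(1-2\delta)^2}=1+\frac{8\delta}{(1-2\delta)^2}\le1+c.$$

So $nZ/\eta$ lies between $X^\top X/(1+c)$ and $(1+c)X^\top X$. Inverting gives the third claim. □

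The rest of the argument is deterministic and takes place on the event of Lemma 1. For $W\in\mathcal B$, both $K$ and $Z$ are invertible, so the step is defined. Put

$$p_i=A_{ii},\qquad q=\Big(\sum_i p_iu_i^2\Big)^{1/2}.$$

From $Z\preceq(\operatorname{tr}Z)I=\eta I$ and (5), we get $1\le p_i\le(1+c)\ell$.

**Lemma 2.** *Let $W\in\mathcal B$ and $\alpha>0$. Then $\|\Delta\|_F\le Mc\alpha q/2$. If also $W^+\in\mathcal B$, then*

$$u_i^+=(1-\alpha p_i)u_i-e_i,\qquad\text{where}\quad \sum_i\frac{e_i^2}{p_i}\le\Big(\frac{c\alpha q}4\Big)^2. \tag{7}$$

*Proof.* Since $\|K^{-1}G\|^2=\|K^{-1}\|\le2/\lambda$, Eq. (2) gives

$$\|\Delta_i\|^2\le\frac{2\alpha^2}\lambda\sum_jA_{ij}^2u_j^2.$$

As $0\preceq A\preceq2nI$, we have $A_{ij}^2\le p_ip_j$ and $\sum_iA_{ij}^2=(A^2)_{jj}\le2np_j$. These yield, respectively,

$$\|\Delta_i\|^2\le\frac{2\alpha^2q^2}\lambda\,p_i,\qquad \|\Delta\|_F^2\le\frac{4n\alpha^2q^2}\lambda=\Big(\frac{Mc\alpha q}2\Big)^2.$$

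Eq. (2) also gives $\Delta G^\top=\alpha A\operatorname{diag}(u)$, so $\langle\Delta_i,G_i\rangle=\alpha p_iu_i$. Therefore

$$v_i^+=\langle S_i^+,G_i^+\rangle=v_i+\alpha p_iu_i+e_i,\qquad e_i:=\langle S_i^+,G_i^+-G_i\rangle.$$

Whenever $G^+_{ir}\ne G_{ir}$, zero lies between $S_{ir}$ and $S^+_{ir}$, so $|S^+_{ir}|\le|\Delta_{ir}|$. By Cauchy–Schwarz, $|e_i|\le\|\Delta_i\|\,\|G_i^+-G_i\|$. If $W^+\in\mathcal B$, then $\|G^+-G\|_F\le2\delta\sqrt\lambda$ by (5), and

$$\sum_i\frac{e_i^2}{p_i}\le\frac{2\alpha^2q^2}\lambda\|G^+-G\|_F^2\le8\delta^2\alpha^2q^2\le\Big(\frac{c\alpha q}4\Big)^2.\qquad\square$$

**Proof of Theorem 1.** The function $(2p-1)/p^2$ decreases for $p\ge1$, and at $p=(1+c)\ell$ it is at least $\alpha_*/(1+c)^2$. For $W\in\mathcal B$, the bound on $\alpha$ therefore gives

$$\alpha p_i^2\le(1-2c)(2p_i-1)\le2p_i-1-2cp_i.$$

Consequently,

$$\alpha p_i\le2,\qquad (1-\alpha p_i)^2\le1-\alpha-2c\alpha p_i. \tag{8}$$

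We show by induction that

$$\|S^k-S^0\|_F+M\|u^k\|\le M\|u^0\|. \tag{9}$$

This is clear for $k=0$. Assume it for $k$ and write $W=W^k$, so that $W\in\mathcal B$. Since $\alpha\sqrt{p_i}\le\alpha p_i\le2$, we have $c\alpha q/2\le\|u\|$. Lemma 2 then gives $\|\Delta\|_F\le M\|u\|$, and (9) shows that $W^+\in\mathcal B$.

We may therefore square (7) and sum over $i$. Using (8), $|1-\alpha p_i|\le1$ and Cauchy–Schwarz,

$$\begin{aligned}\|u^+\|^2&\le(1-\alpha)\|u\|^2-2c\alpha q^2+2q\cdot\frac{c\alpha q}4+\frac2\alpha\Big(\frac{c\alpha q}4\Big)^2\\&\le(1-\alpha)\|u\|^2-c\alpha q^2.\end{aligned} \tag{10}$$

Because $q\ge\|u\|$, the right side is at most $\|u\|^2-c\alpha q\|u\|\le(\|u\|-c\alpha q/2)^2$. Hence $\|u^+\|\le\|u\|-c\alpha q/2$, and Lemma 2 gives

$$\|\Delta\|_F+M\|u^+\|\le M\|u\|.$$

This proves (9) for $k+1$. Thus (10) holds at every step, and (4) follows. □

## C Proof of Theorem 2

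Let $D=\operatorname{diag}(1-\alpha\ell_i)$. Fix $\varepsilon\in(0,1)$ and $c\in(0,\frac12)$ with $c\alpha\sqrt{2n}\le2$. Lemmas 1 and 2 place no upper bound on $\alpha$, so they apply for all large $m$.

On the event of Lemma 1, at $W^0$ we have $|p_i-\ell_i|\le cn$, $p_i\le2n$ and $q\le\sqrt{2n}\,\|u^0\|$. The first part of Lemma 2 gives $W^1\in\mathcal B$, and (7) then gives

$$\|u^1-Du^0\|\le c\alpha n\|u^0\|+\sqrt{2n}\,\frac{c\alpha q}4\le2c\alpha n\|u^0\|.$$

Since $c$ and $\varepsilon$ can be arbitrarily small and $\mathbb E\|u^0\|^2\le2nB^2$, it follows that $u^1-Du^0\to0$ in probability.

By the central limit theorem, $u^0$ converges in distribution to $\xi\sim\mathcal N(y,\Sigma)$, where

$$\Sigma_{ij}=\mathbb E_{w\sim\mathcal N(0,\nu^2I)}\big[\varphi(w^\top x_i)\varphi(w^\top x_j)\big].$$

This matrix is positive definite. Indeed, $z^\top\Sigma z=0$ forces the continuous function $\sum_iz_i\varphi(w^\top x_i)$ to vanish identically. At a point of $x_j^\perp$ lying on no other $x_i^\perp$, this function is differentiable only if $z_j=0$.

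Hence $(u^0,u^1)$ converges in distribution to $(\xi,D\xi)$, and $\xi$ has an everywhere positive density. The inequality $\alpha>\alpha_*$ is equivalent to $(1-\alpha\ell)^2>1-\alpha$. So the open set

$$O=\{z:\ \|Dz\|^2>(1-\alpha)\|z\|^2\}$$

contains the $j$th coordinate vector whenever $\ell_j=\ell$. By the portmanteau theorem,

$$\liminf_{m\to\infty}\mathbb P\big[\|u^1\|^2>(1-\alpha)\|u^0\|^2\big]\ge\mathbb P[\xi\in O]>0.$$

For an orthonormal basis, $n=d$ and $\Pi=I$, so $D=(1-\alpha d)I$. As $\xi\ne0$ almost surely, $\|u^1\|^2/\|u^0\|^2\to(1-\alpha d)^2$ in probability. □
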